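\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{What Shipment Records Reveal about Order Delay in Stochastic Clearing Systems with Poisson Input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In a stochastic clearing system with Poisson input, the average order delay can be computed from the distribution of the shipped loads, whichever renewal-type policy produced them. We ask what else shipment records reveal about delay when the policy is unknown. Among locally bounded, right-continuous delay penalties, only the affine ones are always determined by the joint distribution of loads and cycle lengths. Subject to integrability, a particular joint distribution determines the variance of delay if and only if it determines the policy itself, and we give an exact test for this. Our main result concerns large loads and concentrated cycle lengths. Up to an error term, the compatible values of finitely many smooth penalties fill an ellipsoid, whose shape depends only on whether times, loads, or both are recorded, and whose size depends on the records only through the mean load and one further number. This gives sharp constants for the standard policies whose timer starts at the first order. Finally, over all records with large mean load $\mu$, the worst-case ambiguity in the fraction of orders shipped on time has exact order $\mu^{-1/2}$.
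\end{abstract}

\section{Introduction \& Motivation}

\emph{A carrier logs the departure time and the load of every truck, but neither the arrival times of the orders nor the rule that released them. How long did the orders wait?} The setting of this question is a stochastic clearing system in the sense of Stidham \cite{Stid}, in which input accumulates and is occasionally removed all at once. In shipment consolidation, the input consists of customer orders and each clearing is a shipment. Transportation costs fall because orders are held, so the length of the hold is the natural measure of service.

For Poisson orders of rate $\lambda$, Wei, \c{C}etinkaya and Cline \cite{WCC} give a partial answer. Under every renewal-type policy, the \emph{Average Order Delay} and the load $L$ of a shipment satisfy
\begin{equation}
AOD=\frac{\E[L(L-1)]}{2\lambda\E[L]}.\label{aod}
\end{equation}
They use this formula to rank known policies. Since the policy enters only through the distribution of $L$, the formula also lets an outsider audit a carrier whose policy is unknown.

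Service agreements, however, often concern the variability of delay or the fraction of orders shipped on time. In this paper, we ask how far such an audit can go. We hold the distribution of the records fixed, let the policy range over all nonanticipating rules that reproduce it, and study the resulting set of delay distributions.

Section \ref{sec:lit} discusses earlier work and summarizes the results. Section \ref{sec:rec} sets up the model and gives two ways of changing a policy without changing its records. Section \ref{sec:exact} identifies what the records determine exactly. Section \ref{sec:prop} develops the properties of concentrated records, which lead to the ellipsoid theorem in Section \ref{sec:large}. Section \ref{sec:worst} treats on-time fractions, and Section \ref{sec:con} concludes.

\section{Related Literature \& Contributions of This Paper}\label{sec:lit}

The closest work is \cite{WCC}, which continues the study of service measures in \cite{CMW}. Extensions to several inputs and to integrated inventory decisions appear in \cite{WCC2,WCC3}. These papers start from a policy and compute its performance. The policies of \cite{WCC}, with quantity parameter $q$ and time parameter $T$, serve as our examples:
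\begin{itemize}
\item QP ships at the $q$-th order of the cycle.
\item TP1 ships $T$ time units after the cycle begins, and TP2 ships $T$ time units after its first order.
\item HP1 (HP2) ships at the earlier of the times prescribed by QP and TP1 (TP2).
\item Revised TP1 and revised HP1 restart the timer in place of an empty shipment.
\end{itemize}

Two classical methods recover delay distributions from counts. The distributional form of Little's law \cite{HN,KS} requires the delay of an order to be independent of later arrivals, which already fails for QP. Larson's queue inference engine \cite{Lar} works from transaction records, but takes the service rule as known. With the rule unknown, our problem is one of partial identification \cite{Man}.

Mathematically, we optimize over stopping times with a prescribed terminal distribution, as in optimal Skorokhod embedding \cite{BCH} and distribution-constrained optimal stopping \cite{BM,BEES}. That theory characterizes optimizers for a given objective, mainly for Brownian motion. We borrow two ideas from it. The exchange of stopped and continuing paths in Theorem \ref{dich} is modeled on the stop-go argument of \cite{BCH}, and the uniqueness step is in the spirit of Loynes \cite{Loy}. Also, the upper bound in Theorem \ref{worst}(ii) is a Poisson counterpart of the insider stopping asymptotics in \cite{BZ}. The additional point there is that both extremes can be approached with exactly the same records. We know of no earlier description of the delay distributions compatible with given shipment records.

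Let $\tau$ be the cycle length. We call the distributions of $\tau$, of $L$, and of $(\tau,L)$ the \emph{time records}, \emph{load records}, and \emph{full records}. These distributions are what an arbitrarily long log reveals. We choose the time unit so that $\lambda=1$, and put $\mu=\E[\tau]=\E[L]$. At every value of $\mu$, the following hold:
\begin{itemize}
\item Given full records determine the average of an integrable, strictly convex penalty if and only if they determine the policy (see Theorem \ref{dich}).
\item This is the case for QP, TP1, HP1 and the revised policies. It is not the case for TP2, or for HP2 with $q\ge2$ (see Remark \ref{seven}).
\end{itemize}
As $\mu\to\infty$, under a fourth-moment concentration condition on the cycle length:
\begin{itemize}
\item The compatible values of smooth penalties fill an ellipsoid, up to an error term, for each of the three types of records (see Theorem \ref{main} and Table \ref{t1}).
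\item The delay variances compatible with the full records of TP2 form an interval of length asymptotic to $1.04\ldots\sqrt T$. With its load records alone, the length is asymptotic to $4T/\sqrt3$ (see Theorem \ref{tp2}).
\end{itemize}
Finally, when all full records are considered together:
\begin{itemize}
\item Eq.~(\ref{aod}) has no analogue for any non-affine, locally bounded, right-continuous penalty (see Theorem \ref{affine}).
\item The largest ambiguity in an on-time fraction has order $\mu^{-1/2}$ for $\mu\ge1$. For deadlines $x$ with $\log\mu\ll x\ll\mu$, it is asymptotic to $\sqrt{8x\log(\mu/x)}/\mu$ (see Theorem \ref{worst}).
\end{itemize}

\section{Shipment Records and Order Delay}\label{sec:rec}

Let $N(t)$ be a Poisson process of rate one with arrival times $S_1<S_2<\cdots$. Put $S_0=0$ and $M(t)=N(t)-t$. A \emph{policy} is a measurable function $\tau$ of the path of $N$ and of an independent random \emph{seed}, such that $\{\tau\le t\}$ depends only on the seed and the path on $[0,t]$, and $0<\mu=\E[\tau]<\infty$. We enlarge the seed whenever further randomization is needed. The load is $L=N(\tau)$, and $\E[L]=\mu$ by optional stopping. Cycles are repeated independently, so the long-run distribution of the delay $D$ of an order is given by
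\begin{equation}
\E[f(D)]=\frac1\mu\,\E\Bigl[\sum_{i=1}^{L}f(\tau-S_i)\Bigr].\label{delay}
\end{equation}

Let $\xi(t)$ denote $t$, $N(t)$, or $(t,N(t))$ for time, load, or full records, respectively. The records are then the distribution of $\xi(\tau)$. A \emph{class} $\cC$ consists of all policies with given records. Its members share the value of $\mu$, and a lottery between two members is again a member. Hence the attainable values of any finite list of integrable penalties form a convex set.

We let $N$ run on after $\tau$, and define
\[
p(t,n)=\PP(\tau>t,\,N(t)=n),\qquad s(t,n)=\PP(\tau>t\mid N(t)=n).
\]
Both functions are right-continuous in $t$.

\begin{lem}\label{occ}
Two policies have the same full records if and only if they have the same $p$. For each type of records and each measurable $\psi\ge0$, the records determine $\E[\int_0^\tau\psi(\xi(t))dt]$.
\end{lem}

\begin{proof}
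Write $\pi_t(n)=\PP(N(t)=n)$. By the strong Markov property,
\[
p(t,n)=\pi_t(n)-\E[\pi_{t-\tau}(n-L);\,\tau\le t].
\]
Conversely, for $u>0$ and $0<z<1$, Dynkin's formula gives
\[
\E[e^{-u\tau}z^L]=1-(u+1-z)\int_0^\infty\sum_n e^{-ut}z^np(t,n)\,dt.
\]
This proves both statements about full records. The case of time records is immediate. For load records, stopping the martingale $1_{N(t)>n}-\int_0^t1_{N(u)=n}du$ gives $\E[\int_0^\tau1_{N(t)=n}dt]=\PP(L>n)$.
\end{proof}

Taking $\psi(n)=n$ recovers Eq.~(\ref{aod}). We call full records \emph{monotone} if $s(t,n)$ is nonincreasing in both arguments.

\begin{lem}\label{twin}
Given monotone full records and a seed $U$ uniform on $(0,1)$, the policy $\tau_U=\inf\{t:s(t,N(t))\le U\}$ has those records.
\end{lem}

\begin{proof}
The process $s(t,N(t))$ is nonincreasing and right-continuous, so $\{\tau_U>t\}=\{U<s(t,N(t))\}$. Thus $\tau_U$ has the same $p$, and Lemma \ref{occ} applies.
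\end{proof}

\begin{rem}
Given $N(t)=n$, the arrival times in $[0,t]$ are distributed as $n$ ordered independent uniform points. Hence HP2, and TP2 with $q=\infty$, have monotone records with
\begin{equation}
s(t,n)=\min(1,T/t)^n\,1_{n<q}.\label{sHP2}
\end{equation}
Shipping at the first $t>T$ with $N(t)\log(t/T)\ge-\log U$ therefore reproduces the full records of TP2 exactly. Yet TP2 never holds an order longer than $T$, while this rule has unbounded delays.
\end{rem}

The second construction lets the dispatcher act on a fictitious past. Let $\eta$ be a fixed time for time or full records, and let $\eta=S_h$, with $h$ fixed, for load records. The \emph{history} $\cH$ consists of the seed and the path up to $\eta$. The later arrivals $N^+(t)=N(\eta+t)-N(\eta)$ are independent of $\cH$. On $\{\tau>\eta\}$, write $\tau=\eta+R(\cH,N^+)$.

\begin{lem}\label{exch}
On $\{\tau>\eta\}$, let a second history $\cH^*$ be drawn using $\cH$ and fresh randomness. Suppose that, given $\{\tau>\eta\}$ and $\xi(\eta)$, it has the same conditional distribution as $\cH$. Put $\tau^*=\eta+R(\cH^*,N^+)$ on $\{\tau>\eta\}$, and $\tau^*=\tau$ otherwise. Then $\tau^*$ is a policy with the same records as $\tau$.
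\end{lem}

\begin{proof}
The rule $\tau^*$ does not anticipate, because $\cH^*$ is known at time $\eta$. On $\{\tau>\eta\}$, the triples $(\xi(\eta),\cH,N^+)$ and $(\xi(\eta),\cH^*,N^+)$ have the same distribution. The values $\xi(\tau)$ and $\xi(\tau^*)$ are the same function of the respective triples.
\end{proof}

\section{Comparison of Order Delay under Fixed Full Records}\label{sec:exact}

We first show that the mean is exceptional.

\begin{thm}\label{affine}
Let $f$ be locally bounded and right-continuous on $[0,\infty)$. Then $\E[f(D)]$ agrees for every two bounded policies with the same full records if and only if $f$ is affine.
\end{thm}

\begin{proof}
Sufficiency follows from Eq.~(\ref{aod}). For necessity, fix $H,r>0$ and a Borel set $A\subset(0,H)$ of measure $H/2$. Consider the policy that ships at $H$ or at $H+r$, as follows. If $N(H)=1$, it chooses $H+r$ exactly when $H-S_1\in A$. Otherwise, it tosses a fair coin.

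The choice is independent of $(N(t))_{t\ge H}$, so the full records do not depend on $A$. The expectation on the right of Eq.~(\ref{delay}) depends on $A$ only through the term
\[
e^{-H}\int_A\bigl(f(x+r)-f(x)\bigr)dx.
\]
If this is the same for all such $A$, then $f(x+r)-f(x)$ is constant almost everywhere on $(0,H)$, and hence everywhere on $[0,H)$ by right-continuity. Since $H$ and $r$ are arbitrary, $f-f(0)$ is additive. Being locally bounded, it is linear.
\end{proof}

Particular records may still determine more than the mean. The next result shows that if they determine one strictly convex penalty, then they determine everything.

\begin{thm}\label{dich}
Fix the full records of a policy $\tau$. Let $f$ be strictly convex on $[0,\infty)$, with $\E[L\sup_{[0,\tau]}|f|]<\infty$. The following are equivalent:
\begin{enumerate}
\item[(a)] $\E[f(D)]$ is the same for all policies with these records.
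\item[(b)] $p(\tau,L)=0$ almost surely on $\{L\ge1\}$.
\item[(c)] The conditional distribution of the shipment time, given the path of $N$, is the same for all policies with these records.
\end{enumerate}
In this case, a nonempty shipment almost surely leaves at time
\[
\hat\tau=\inf\{t:N(t)\ge1,\ p(t,N(t))=0\}.
\]
\end{thm}

\begin{proof}
Clearly (c) implies (a).

\emph{(b) implies (c).} Let $\tau'$ have the given records. It also satisfies (b), so $\tau'\ge\hat\tau$ almost surely on $\{\tau'\ge S_1\}$. For $n\ge1$, let $Z_n=\{t:p(t,n)=0\}$. Let $Z_n'$ consist of a countable dense subset of $Z_n$ and the countably many points of $Z_n$ that are isolated from the right.

If $\tau'>\hat\tau$, then $N(t)=n$ and $t\in Z_n$ for some $n\ge1$ and $t<\tau'$. By right-continuity of $N$, we may take $t\in Z_n'$. Each of these countably many events has probability $p(t,n)=0$. Thus $\tau'=\hat\tau$ almost surely on $\{\tau'\ge S_1\}$. Also, $\PP(\tau'>t\mid N)=e^tp(t,0)$ on $\{t<S_1\}$. These two facts give (c).

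\emph{(a) implies (b).} Suppose that $\PP(L=n,\,p(\tau,n)>0)>0$ for some $n\ge1$. Almost surely there is no arrival at a given time $t$. So whenever $p(t,n)>0$, there are rationals $0<a<t<b$ with
\begin{equation}
\PP(N(a)=N(b)=n,\ \tau>b)>0.\label{ab}
\end{equation}
By countability, we can fix $a<b$ satisfying (\ref{ab}) for which the measure $\Lambda(dt)=\PP(\tau\in dt,\,L=n)$ on $(a,b)$ is nonzero.

Let $G$ be the set of histories at time $a$ for which $N(a)=n$, and for which $\tau>b$ if nothing arrives in $(a,b]$. Then $\PP(G)>0$, and $G$ is disjoint from $F=\{a<\tau<b,\,L=n\}$. Draw a history $\cH^*$ from $\PP(\cdot\mid G)$, independently of everything else. For $a\le t<b$, let $\tau^t$ be the time at which $\tau$ would ship if $\cH^*$ were followed by no arrivals in $(a,t]$, and then by the actual arrivals after $t$. Note that $\tau^t>t$. Let $Q_t$ be the joint distribution of $\tau^t$ and $n+N(\tau^t)-N(t)$.

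The policy that uses $\tau^a$ on $G$ and $\tau$ elsewhere has the given records. For $A\subset G$ with $\PP(A)=\PP(G)/2$, and for a fixed small $\varepsilon>0$, modify it in two ways:
\begin{itemize}
\item On $A$, set an independent alarm, which falls in $dt\subset(a,b)$ with probability $\varepsilon e^{t-a}\Lambda(dt)/\PP(A)$ and otherwise never rings. Ship at the alarm if nothing has arrived since $a$.
\item On $F$, with probability $\varepsilon$, cancel the shipment at $t=\tau$ and ship at $\tau^t$.
\end{itemize}
The first modification adds $\varepsilon\int(\delta_{(t,n)}-Q_t)\Lambda(dt)$ to the distribution of $(\tau,L)$, and the second subtracts it. The records are therefore unchanged.

The expected penalty per cycle depends on $A$ only through the $n$ orders shipped at an alarm. It equals a constant minus $\varepsilon\E[\sum_{i\le n}d(S_i)\mid A]$, where
\[
d(u)=\int\E\bigl[f(\tau^t-u)-f(t-u)\bigr]\Lambda(dt),\qquad0\le u\le a.
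\]
All terms are finite, since the integrability assumption depends only on the records. Strict convexity makes $d$ strictly decreasing. The distribution of $(S_1,\dots,S_n)$ on $G$ is absolutely continuous, so $\sum_{i\le n}d(S_i)$ has no atoms on $G$. Take $A$ to be the part of $G$ where this sum is above its median, and then the part where it is below. The two penalties differ, so (a) fails.
\end{proof}

\begin{rem}\label{seven}
Condition (b) says that nonempty shipments never leave at a time and load at which the system is sometimes left uncleared. It holds for QP, TP1, HP1 and both revised policies. By Eq.~(\ref{sHP2}), it fails at $L=1$ for TP2, and for HP2 with $q\ge2$. Taking $f(x)=x^2$, the full records determine the variance of delay for the first five policies and not for the last two.
\end{rem}

\section{Properties of Concentrated Records}\label{sec:prop}

We now consider a sequence of classes $\cC$ of one type, with $\mu\to\infty$, and suppress the index. We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable, and $K$ for constants that depend neither on the index nor on $\tau\in\cC$.

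The sequence is \emph{concentrated at scale $\sigma$} if there are reference policies $\rho$ such that
\begin{equation}
\sup_{\tau\in\cC}\|\tau-\rho\|_4\le\sigma,\qquad\sigma+\|\rho-\mu\|_4=o(\mu).\label{conc}
\end{equation}
Here $\rho$ must be a TP1 for time records, a QP for load records, and a TP1 or HP1 for full records. It need not belong to $\cC$.

\begin{lem}\label{scale}
Time or full records with $\|\tau-\mu\|_4=o(\mu)$ are concentrated at scale $\|\tau-\mu\|_4$. Load records with $\|L-\mu\|_4=o(\mu)$ are concentrated at scale $K(1+\|L-\mu\|_4)$.
\end{lem}

\begin{proof}
For the first statement, take $\rho=\mu$. For the second, take $\rho=S_k$ with $k=\lfloor\mu\rfloor$, so that $\|\rho-\mu\|_4=O(\sqrt\mu)$. Put $\Gamma=\sup_{j\ge0}(|S_j-S_k|-2|j-k|)$. This is the larger of the maxima of two random walks with negative drift and exponentially integrable steps, so $\|\Gamma\|_4\le K$. Since $S_L\le\tau<S_{L+1}$, we have $|\tau-\rho|\le2|L-k|+2+\Gamma$.
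\end{proof}

The freedom that the records leave to the dispatcher is measured by the \emph{radius}
\begin{equation}
\kappa=\sup\bigl\{\E[\zeta\tau]:\ \tau\in\cC,\ \zeta\text{ a standard normal function of the seed}\bigr\}.\label{kappa}
\end{equation}
Since $\E[\zeta\rho]=0$, we have $0\le\kappa\le\sigma$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $I(u)=\varphi(\Phi^{-1}(u))$, a concave function on $[0,1]$ that vanishes at both ends.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lll}
\hline
Records & Constant $c(g)$ & Radius $\kappa$\\
\hline
Time & $0$ & $\int_0^\infty I(\PP(\tau>t))\,dt$\\
Load & $g'(1)$ & $\sum_{n\ge0}I(\PP(L>n))$\\
Full & $g(1)-g(0)$ & $\int_0^\infty\E[I(s(t,N(t)))]\,dt$, if monotone\\
\hline
\end{tabular}
\caption{The quantities that fix the shape and size of the ellipsoid in Theorem \ref{main}.}\label{t1}
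\end{table}

\begin{lem}\label{radius}
If $\E[\tau^2]<\infty$ on $\cC$, then $\kappa$ is as given in Table \ref{t1}. For full records that are not monotone, the expression in the table is an upper bound.
\end{lem}

\begin{proof}
For a standard normal $\zeta$ and any event $A$, we have $\E[\zeta;A]\le I(\PP(A))$, with equality when $A$ is an upper tail event of $\zeta$.

For time records, apply this to $\E[\zeta\tau]=\int\E[\zeta;\tau>t]dt$. Equality holds when $\tau$ is a nondecreasing function of $\zeta$. For full records, apply it conditionally on $N(t)$, which is independent of $\zeta$. In the monotone case, equality holds for the policy of Lemma \ref{twin} with $U=\Phi(-\zeta)$.

For load records, optional stopping given the seed yields $\E[\zeta\tau]=\E[\zeta L]=\sum_n\E[\zeta;L>n]$. Equality holds for $\tau=S_L$, with $L$ a nondecreasing function of $\zeta$.
\end{proof}

Call $g\in C^3[0,\infty)$ \emph{smooth} if $g''$ and $g'''$ are bounded. With $c=c(g)$ from Table \ref{t1}, define
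\[
v(g)=\int_0^1\bigl(g'(u)-c(g)\bigr)^2du.
\]
Under (\ref{conc}), choose $H<\mu$ such that
\[
H/\mu\to1,\qquad\sqrt\mu+\sigma+\|\rho-\mu\|_4=o(\mu-H).
\]
Take $\eta=H$ for time or full records, and $\eta=S_{\lfloor(H+\mu)/2\rfloor}$ for load records. By Chebyshev's inequality,
\begin{equation}
\PP\bigl(H\le\eta<\min(\tau,\rho)\bigr)\to1\quad\text{uniformly in }\tau\in\cC.\label{good}
\end{equation}
A standard normal variable is \emph{hidden} if it is a function of the history at $\eta$ and is independent of $\xi(\eta)$. The next lemma reduces the unknown part of a penalty to a covariance with one hidden variable.

\begin{lem}\label{linear}
Assume (\ref{conc}). For each smooth $g$ there are a number $e(g)$, linear in $g$, and a hidden variable $\zeta_g$ such that, uniformly in $\tau\in\cC$,
\[
\E[g(D/\mu)]=e(g)+\mu^{-3/2}\Bigl(\sqrt{v(g)}\;\E[\zeta_g(\tau-\rho)]+o(\sigma)\Bigr).
\]
\end{lem}

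\begin{proof}
\emph{Step 1: removing the recorded part.} Put $X(t)=\sum_{S_i\le t}g'((t-S_i)/\mu)$. By Eq.~(\ref{delay}),
\[
\E[g(D/\mu)]=g(0)+\mu^{-2}\,\E\Bigl[\int_0^\tau X(t)dt\Bigr].
\]
We have $X(t)=\mu(g(t/\mu)-g(0))+J(t)$, where
\begin{equation}
J(t)=\int_0^tg'\Bigl(\frac{t-u}\mu\Bigr)dM(u)=g'(0)M(t)+\frac1\mu\int_0^tg''\Bigl(\frac{t-u}\mu\Bigr)M(u)\,du.\label{J}
\end{equation}
Define
\[
\psi(\xi(t))=\begin{cases}
\mu(g(t/\mu)-g(0))&\text{for time records},\\
\mu(g(N(t)/\mu)-g(0))&\text{for load records},\\
\mu(g(t/\mu)-g(0))+cM(t)&\text{for full records},
\end{cases}
\]
and $B(t)=X(t)-\psi(\xi(t))$. Then $B(t)=J(t)-cM(t)-r(t)$, where $r=0$ for time and full records. For load records, the mean value theorem gives
\begin{equation}
|r(t)|\le K|M(t)|\bigl(|t-\mu|+|M(t)|\bigr)/\mu.\label{r}
\end{equation}
Set
\[
e(g)=g(0)+\mu^{-2}\,\E\Bigl[\int_0^\tau\psi(\xi(t))dt+\int_0^\rho B(t)dt\Bigr].
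\]
The integrals converge absolutely in expectation, since $\tau$ and $\rho$, and hence their loads, have fourth moments. The number $e(g)$ is linear in $g$. By Lemma \ref{occ}, it is the same for all $\tau\in\cC$. With an oriented integral,
\begin{equation}
\E[g(D/\mu)]=e(g)+\mu^{-2}\,\E\Bigl[\int_\rho^\tau B(t)dt\Bigr].\label{rest}
\end{equation}

\emph{Step 2: freezing the integrand.} Put
\[
Y=\int_0^{\min(H,\eta)}\bigl(g'(1-u/H)-c\bigr)dM(u).
\]
The isometry for integrals against $M$, together with $H/\mu\to1$ and (\ref{good}), gives $\|Y\|_2=O(\sqrt\mu)$ and
\begin{equation}
\|Y-J(H)+cM(H)\|_2=o(\sqrt\mu).\label{Y}
\end{equation}
Let $\Theta=\max(\tau,\rho,\mu)$ and $M^*=\sup_{t\le\Theta}|M(t)|$. Then $\|\Theta-H\|_4=o(\mu)$, and the Burkholder--Davis--Gundy inequality gives $\|M^*\|_4=O(\sqrt\mu)$. On $[0,\Theta]$, the last term of Eq.~(\ref{J}) is Lipschitz in $t$ with constant $K\Theta M^*/\mu^2$. Using (\ref{r}), for $H\le t\le\Theta$ we obtain
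\[
|B(t)-J(H)+cM(H)|\le K\Bigl(\sup_{H\le u\le\Theta}|M(u)-M(H)|+\frac{(\Theta-H)\Theta M^*}{\mu^2}+\frac{(M^*)^2}\mu\Bigr).
\]
Each term on the right is $o(\sqrt\mu)$ in $L^{4/3}$: the first by Doob's inequality, and the others by H\"older's inequality.

For all $t\le\Theta$, we also have $|B(t)|\le KM^*(\Theta+M^*)/\mu$, which is $O(\sqrt\mu)$ in $L^2$. Restricted to the complement of the event in (\ref{good}), both this bound and $Y$ are $o(\sqrt\mu)$ in $L^{4/3}$. Together with (\ref{Y}), this shows that the supremum of $|B(t)-Y|$ over $t$ between $\rho$ and $\tau$ is $o(\sqrt\mu)$ in $L^{4/3}$. Since $\|\tau-\rho\|_4\le\sigma$,
\begin{equation}
\E\Bigl[\int_\rho^\tau B(t)dt\Bigr]=\E[Y(\tau-\rho)]+o(\sigma\sqrt\mu).\label{frozen}
\end{equation}

\emph{Step 3: normal approximation.} Recall that convergence in distribution, with convergence of second moments, implies $L^2$ convergence under the quantile coupling.

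For time or load records, $\xi(\eta)$ is constant. The variable $Y/\sqrt\mu$ converges, with its second moment, to a centered normal variable of variance $v(g)$. Let $\zeta_g$ be the standard normal variable coupled to $Y$ by quantiles, with ties broken by the seed.

For full records, $\int_0^1(g'(u)-c)du=0$. So, given $N(H)=n$, the variable $Y$ is a sum of $n$ independent copies of the centered variable $g'(U)-c$, with $U$ uniform. Use the quantile coupling conditionally on $N(H)$, which makes $\zeta_g$ independent of $N(H)$. The central limit theorem applies conditionally, and $N(H)/\mu\to1$ in $L^1$.

In every case $\zeta_g$ is hidden and $\|Y/\sqrt\mu-\sqrt{v(g)}\,\zeta_g\|_2\to0$. Substituting into Eqs.~(\ref{rest}) and (\ref{frozen}) completes the proof.
\end{proof}

The variable $\zeta_g$ depends on the penalty. However, the dispatcher can exploit all hidden variables about equally well, which is why a single radius suffices.

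\begin{lem}\label{round}
Assume (\ref{conc}). For any hidden variable $\zeta$,
\[
\sup_{\tau\in\cC}\E[\zeta(\tau-\rho)]=\kappa+o(\sigma).
\]
\end{lem}

\begin{proof}
Let $\zeta_1,\zeta_2$ be hidden and $\tau\in\cC$. We construct $\tau^*\in\cC$ such that
\begin{equation}
\E[\zeta_2(\tau^*-\rho)]=\E[\zeta_1(\tau-\rho)]+o(\sigma),\label{swap}
\end{equation}
uniformly in these choices. Every standard normal function of the seed is hidden and is uncorrelated with $\rho$. The lemma then follows by applying (\ref{swap}) in both directions between such a variable and $\zeta$.

Let $\delta=\PP(\tau\le\eta\mid\xi(\eta))$. Given $\xi(\eta)$, both $\zeta_1$ and $\zeta_2$ are standard normal. Conditioning further on $\{\tau>\eta\}$ changes each distribution by at most $\delta$ in total variation. Couple these two conditional distributions maximally, and draw $\cH^*$ conditionally on the resulting value of $\zeta_1$. This gives a history $\cH^*$ as in Lemma \ref{exch} with
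\begin{equation}
\PP\bigl(\tau>\eta,\ \zeta_1(\cH^*)\ne\zeta_2(\cH)\bigr)\le2\PP(\tau\le\eta).\label{couple}
\end{equation}
Let $\tau^*\in\cC$ be the corresponding policy.

For each permitted type of reference policy, $(\rho-\eta)^+$ is a function of $\xi(\eta)$ and $N^+$. With $\bar\rho=\max(\rho,\eta)$, the equality of distributions in the proof of Lemma \ref{exch} therefore yields
\[
\E[\zeta_1(\cH^*)(\tau^*-\bar\rho);\,\tau>\eta]=\E[\zeta_1(\cH)(\tau-\bar\rho);\,\tau>\eta].
\]
By (\ref{good}) and (\ref{couple}), these integrands differ from those in Eq.~(\ref{swap}) only on an event of probability $o(1)$. On $\{\tau>\eta\}$, we have $\tau^*>\eta$, so $|\tau-\bar\rho|\le|\tau-\rho|$ and $|\tau^*-\bar\rho|\le|\tau^*-\rho|$. All four integrands thus have $L^2$ norm at most $K\sigma$, and the Cauchy--Schwarz inequality gives Eq.~(\ref{swap}).
\end{proof}

\section{Comparison of Order Delay under Fixed Records and Large Loads}\label{sec:large}

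We can now prove the main result.

\begin{thm}\label{main}
Consider time, load, or full records that are concentrated at scale $\sigma$, with $\mu\to\infty$. For each fixed smooth $g$, the values of $\E[g(D/\mu)]$ over $\cC$ form an interval with endpoints
\begin{equation}
e(g)\pm\mu^{-3/2}\Bigl(\kappa\sqrt{v(g)}+o(\sigma)\Bigr).\label{ends}
\end{equation}
For fixed smooth $g_1,\dots,g_k$, the set of vectors $\bigl(\mu^{3/2}(\E[g_j(D/\mu)]-e(g_j))\bigr)_{j\le k}$ attained over $\cC$ is within Hausdorff distance $o(\sigma)$ of the (possibly degenerate) ellipsoid
\begin{equation}
\Bigl\{\Bigl(\int_0^1\bigl(g_j'(u)-c(g_j)\bigr)w(u)\,du\Bigr)_{j\le k}:\ \int_0^1w^2(u)\,du\le\kappa^2\Bigr\}.\label{ell}
\end{equation}
\end{thm}

\begin{proof}
Lemma \ref{linear}, with Lemma \ref{round} applied to $\zeta_g$ and to $-\zeta_g$, gives (\ref{ends}).

Both sets in the second statement are convex. In direction $a\in\mathbb R^k$, the support function of (\ref{ell}) is $\kappa\sqrt{v(\sum_ja_jg_j)}$. By (\ref{ends}) and the linearity of $e$, the two support functions differ by $o(\sigma)$ for each $a$. After division by $\sigma$, both sets are uniformly bounded, so their support functions are uniformly Lipschitz. The estimate is therefore uniform on the unit sphere, which is the Hausdorff bound.
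\end{proof}

\begin{rem}
The theorem identifies the leading term whenever $\kappa$ is of order $\sigma$. For full records, (\ref{ell}) then has a simple reading. As seen by smooth penalties, the compatible distribution functions of $D/\mu$ fill a round ball in $L^2[0,1]$ of radius $\kappa\mu^{-3/2}$, inside the hyperplane on which the mean is fixed. To this order, Eq.~(\ref{aod}) removes one direction, and all the others are equally uncertain.
\end{rem}

Next, we evaluate the ambiguity for the two policies that fail the test of Theorem \ref{dich}. Let
\[
\kappa_0=\int_0^\infty I(e^{-r})\,dr=\int_{-\infty}^\infty\frac{\varphi^2(z)}{\Phi(z)}\,dz\approx0.903.
\]

\begin{thm}\label{tp2}
Let $T\to\infty$.
\begin{enumerate}
\item[(i)] Suppose that $(q-T)/\sqrt T\to\beta\in(-\infty,\infty]$. The delay variances compatible with the full records of HP2 form an interval of length
\[
\Bigl(\frac{2\kappa_0}{\sqrt3}\,\Phi(\beta)+o(1)\Bigr)\sqrt T.
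\]
This includes TP2, for which $q=\beta=\infty$.
\item[(ii)] The delay variances compatible with the load records of TP1, or of TP2, form an interval of length $(4/\sqrt3+o(1))T$.
\end{enumerate}
\end{thm}

\begin{proof}
In both parts, the mean delay is fixed by Eq.~(\ref{aod}), and $\mu/T\to1$. Under concentration, (\ref{ends}) with $g(u)=u^2$ shows that the length is $2\sqrt\mu\,(\kappa\sqrt{v(g)}+o(\sigma))$.

(i) Take $\rho=\min(T,S_q)$. By Eq.~(\ref{sHP2}), every $\tau\in\cC$ satisfies $\{\tau>t\}=\{N(t)<q\}$ almost surely for each $t\le T$. Hence $\tau-\rho=(\tau-T)^+$. The records fix the distribution of this variable, and under HP2 it is at most $S_1$. Also $\|\rho-\mu\|_4=O(\sqrt T)$. Thus (\ref{conc}) holds with the constant $\sigma=\|S_1\|_4$.

By Lemma \ref{radius},
\[
\kappa=\int_0^\infty\E\Bigl[I\bigl((1+r/T)^{-N(T+r)}\bigr);\ N(T+r)<q\Bigr]dr.
\]
For fixed $r$, the integrand tends to $I(e^{-r})\Phi(\beta)$. Since $\E[(1+r/T)^{-N(T+r)}]=e^{-r}$, Jensen's inequality bounds it by $I(e^{-r})$. Dominated convergence gives $\kappa\to\kappa_0\Phi(\beta)$. Finally, $v(g)=\int_0^1(2u-1)^2du=1/3$.

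(ii) Here $L$ or $L-1$ is Poisson with mean $T$, so $\sigma=O(\sqrt T)$ by Lemma \ref{scale}. By the proof of Lemma \ref{radius}, $\kappa=\E[\zeta L]$ under the quantile coupling. The central limit theorem then gives $\kappa/\sqrt T\to1$. Finally, $v(g)=\int_0^1(2u-2)^2du=4/3$.
\end{proof}

\section{Comparison of On-Time Fractions under a Fixed Expected Cycle Length}\label{sec:worst}

We now drop both concentration and smoothness. For a deadline $x>0$, let $\Delta(\mu,x)$ be the supremum of $|\PP(D<x)-\PP(D'<x)|$ over all pairs of policies with the same full records and expected cycle length $\mu$.

We use Kolmogorov's converse exponential inequality \cite[Theorem 5.2.2]{Sto}. For each $\gamma>0$, there are $z_0,c_0>0$ with the following property. If $S$ is a finite sum of independent centered variables bounded by one in absolute value, $S$ has variance $w^2$, and $z_0\le z\le c_0w$, then $\PP(S>zw)\ge e^{-(1+\gamma)z^2/2}$.

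\begin{thm}\label{worst}
\begin{enumerate}
\item[(i)] For all $\mu$ and $x$, $\Delta(\mu,x)\le4/\sqrt\mu$. There is an absolute constant $c_1>0$ such that $\Delta(\mu,\mu/2)\ge c_1/\sqrt\mu$ for $\mu\ge1$.
\item[(ii)] If $\mu\to\infty$, $x/\log\mu\to\infty$ and $x/\mu\to0$, then
\[
\Delta(\mu,x)=(1+o(1))\frac{\sqrt{8x\log(\mu/x)}}{\mu}.
\]
\end{enumerate}
The upper bounds also hold for pairs that share only their time records.
\end{thm}

\begin{proof}
\emph{Upper bounds.} Put $V(t)=M(t)-M((t-x)^+)$. In one cycle, $N(\tau)-N((\tau-x)^+)$ orders have delay less than $x$. Hence
\[
\mu\,\PP(D<x)=\E[\min(\tau,x)]+\E[V(\tau)].
\]
The time records determine the first term on the right. Since $\E[M(\tau)]=0$, Doob's inequality gives $|\E[V(\tau)]|\le\E[\sup_{t\le\tau}|M(t)|]\le2\sqrt\mu$. This proves the upper bound in (i).

For (ii), fix $\delta\in(0,1)$, and let $V_j$ be the supremum of $|V|$ on $[j\delta x,(j+1)\delta x]$. Then $V_j$ is at most a sum of three independent maximal increments of $M$, over disjoint intervals of lengths at most $\delta x$, $(1-\delta)x$ and $\delta x$. The first is measured from the right endpoint of its interval, and the others from the left endpoints. For $u>0$, Doob's inequality applied to $e^{\pm uM/2}$ gives
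\[
\E\Bigl[\exp\Bigl(u\sup_{t\le\ell}|M(t)|\Bigr)\Bigr]\le8\exp\bigl(\ell(e^u-1-u)\bigr).
\]
Moreover, $V_j$ is independent of $\{\tau\ge j\delta x-x\}$. By Jensen's inequality,
\[
e^{u\E|V(\tau)|}\le\sum_{j\ge0}\PP(\tau\ge j\delta x-x)\,\E[e^{uV_j}]\le8^3\Bigl(\frac{\mu+x}{\delta x}+1\Bigr)e^{(1+\delta)x(e^u-1-u)}.
\]
Take $u=\sqrt{2\log(\mu/x)/x}$, which tends to zero. Then
\[
\E|V(\tau)|\le(1+\delta/2+o(1))\sqrt{2x\log(\mu/x)}.
\]
Apply this to both policies and let $\delta\to0$.

\emph{Lower bounds.} Let $\theta=x/\mu<1$ and $C_k=N(kx)-N((k-1)x)$. Given $N(kx)=n$, the count $C_k$ is binomial with parameters $n$ and $1/k$. Let $A_k^+$ ($A_k^-$) be the event that $C_k$ lies in the upper (lower) tail of this distribution of mass exactly $\theta$, with ties broken by fresh randomness. Let $\tau^\pm=kx$ for the first $k$ at which $A_k^\pm$ occurs.

We claim that $\{\tau^\pm>kx\}$ has probability $(1-\theta)^k$ and is independent of $N(kx)$. If this holds for $k-1$, then $\{\tau^\pm>(k-1)x\}$ is independent of the pair $(C_k,N(kx))$. Since $\PP(A_k^\pm\mid N(kx))=\theta$, it holds for $k$. The same argument gives
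\[
\PP(\tau^\pm=kx,\,L=n)=\theta(1-\theta)^{k-1}\PP(N(kx)=n).
\]
So the two policies have the same full records, with expected cycle length $\mu$. Therefore,
\begin{equation}
\mu\Delta(\mu,x)\ge\sum_{k\ge1}(1-\theta)^{k-1}\,\E\Bigl[\Bigl(C_k-\frac{N(kx)}k\Bigr)\bigl(1_{A_k^+}-1_{A_k^-}\bigr)\Bigr].\label{low}
\end{equation}
Each expectation is nonnegative, even conditionally on $N(kx)$.

For $x=\mu/2$, the term $k=2$ equals $\frac12\E|C_2-N(\mu)/2|$. By Khintchine's inequality, this is at least a constant times $\E[\sqrt{N(\mu)}]$, which proves (i).

For (ii), fix $\varepsilon\in(0,1)$ and put $z=(1-\varepsilon)\sqrt{2\log(1/\theta)}$. If $k\ge1/\varepsilon$ and $n\ge(1-\varepsilon)kx$, then the binomial variance $w^2$ is at least $(1-\varepsilon)^2x$. We have $z\to\infty$ and $z/w\to0$, uniformly in such $k$ and $n$. By Kolmogorov's inequality, both tails beyond distance $zw$ from the mean eventually have mass at least $\theta$. The conditional expectation in (\ref{low}) is then at least $2\theta zw$.

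Finally, $\PP(N(kx)\ge(1-\varepsilon)kx)\to1$ uniformly in $k$, and $\sum_{k\ge1/\varepsilon}\theta(1-\theta)^{k-1}\to1$. Thus
\[
\mu\Delta(\mu,x)\ge\bigl(2(1-\varepsilon)^2-o(1)\bigr)\sqrt{2x\log(\mu/x)},
\]
and we let $\varepsilon\to0$.
\end{proof}

\section{Conclusion}\label{sec:con}

Starting from the $AOD$ formula of \cite{WCC}, we have examined what shipment records reveal about delay under Poisson input. Among locally bounded, right-continuous penalties, only the affine ones can always be audited exactly (see Theorem \ref{affine}). An integrable, strictly convex penalty can be audited from full records only when they reveal the whole policy (see Theorem \ref{dich}).

For large loads and concentrated records, the remaining uncertainty is an ellipsoid up to an error term (see Theorem \ref{main}), with sharp constants for TP2 and for HP2 in the regime of Theorem \ref{tp2}. Without concentration, cycle lengths alone fix every on-time fraction to within $4/\sqrt\mu$. Recording the loads as well does not improve this order in the worst case (see Theorem \ref{worst}).

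We leave open the shape of the compatible set when cycle lengths are not concentrated, an explicit form of $\kappa$ for non-monotone full records, and the sharp constant in Theorem \ref{worst} when $x$ is comparable to $\mu$.

\end{document}
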